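\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}

\newcommand{\bigO}{\mathcal O}
\newcommand{\MPC}{\mathrm{MPC}}
\newcommand{\NCC}{\mathrm{NCC}}
\newcommand{\F}{\mathbb F}
\newcommand{\IP}{\Pi_{\mathrm{IP}}}

\title{Tight Randomized Simulation of MPC in the\\ Node-Capacitated Clique with Capacity at Least $\sqrt n\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the simulation of Massively Parallel Computation (MPC) with $M\ge n$ machines of memory $S$ in the Node-Capacitated Clique (NCC) with $n$ nodes of capacity $C=MS/n$, for graph problems whose output may be stored at any nodes. Schneider and Werthmann gave a deterministic simulation with constant overhead on graphs of arboricity $a\le C/n^{\delta}$, for any constant $\delta>0$, and impossibility results for $a\in\omega(C\log n)$.

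We close this gap for randomized simulations when $C\ge\sqrt n\log n$. In this range a Las Vegas algorithm simulates $T$ rounds of MPC in $\bigO(T+1+a/C)$ rounds. Conversely, one edge-labeled decision problem, which takes constant time in strongly sublinear MPC, needs $\Omega(a/C)$ rounds of NCC on every graph of arboricity $a>32$. For all capacities $C\ge n^{\delta}$ and all $a\le C$, we obtain an additive overhead of $\bigO(\log n/\log\log n)$ with randomization and of $\bigO(\log n)$ without it.
\end{abstract}

\tableofcontents

\section{Introduction}

Two models with the same total bandwidth can differ in power because they store their input differently. In the massively parallel computation model $\MPC(M,S)$ \cite{KSV,BKS}, the edges of an $n$-node graph are spread over $M$ machines with $S$ words each, so every machine can transmit its whole input at once. In the node-capacitated clique $\NCC(C)$ \cite{AGG}, the graph nodes do the computing, and each can communicate $C$ words per round. A node of large degree can therefore transmit only a small part of its input. It has to leave most of its edges to their other endpoints, and it does not know in advance which ones.

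Schneider and Werthmann \cite{SW} compared the two models at equal total bandwidth $MS=nC$ and identified the arboricity $a$ of the input graph as the relevant parameter. Their main simulation theorem \cite[Thm.~18]{SW} shows that $\NCC(C)$ simulates $\MPC(M,S)$ with constant overhead if $M\ge n$, the problem is output-compatible, and $MS\ge a\cdot n^{1+\delta}$ for a constant $\delta>0$. Their impossibility results \cite[Thms.~8 and~9]{SW} apply when $MS\in o(an/\log n)$. The two thresholds are a factor $n^{\delta}\log n$ apart. The gap contains the natural case $MS\in\Theta(an)$, in which the total memory is just large enough to hold every graph of arboricity $a$.

Our aim is to remove both factors. We show that for $\sqrt n\log n\le C\in o(n)$, and with Las Vegas simulations allowed, the threshold for constant overhead is exactly $MS\in\Theta(an)$. For smaller polynomial capacities, and for deterministic simulations, we reach total memory $\Theta(an)$ at the price of an additive overhead that is at most logarithmic. Whether this overhead can be made constant remains open.

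\subsection{Models}

We use the models of \cite{SW}. Computation is synchronous, a word has $\Theta(\log n)$ bits, and logarithms are binary. The input is a simple graph $G=(V,E)$ with $n$ nodes and $m$ edges, whose nodes and edges may carry labels of $\bigO(1)$ words. Its \emph{arboricity} is the least number of forests that cover $E$. A \emph{record} is a tuple of $\bigO(1)$ words. We always assume that $n$ is sufficiently large.

\subparagraph*{Node-Capacitated Clique}
In $\NCC(C)$, each node of $G$ starts with its own label and with its incident edges and their labels. All nodes know the set of identifiers, so we may take $V=\{1,\dots,n\}$. Per round, a node sends at most $C$ words to nodes of its choice and receives at most $C$ words. Local memory and computation are unrestricted. The preprocessing in our simulations needs only polynomial local time.

\subparagraph*{Massively Parallel Computation}
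In $\MPC(M,S)$ there are $M\le\mathrm{poly}(n)$ machines. Each has memory $S$ and sends and receives at most $S$ words per round. The input has one record per node and one per edge, where an edge record includes the labels of the edge and of its endpoints. The records are placed arbitrarily, at most $S$ on each machine (as in \cite{SW}, their constant size is disregarded here). In particular, $m\le MS$.

\subparagraph*{Randomization and Bandwidth Violations}
The simulations in \cite{SW} are deterministic. We also consider \emph{Las Vegas} simulations. These must give a correct output and respect all capacities for \emph{every} outcome of their private random bits, so only the number of rounds is random. A bound holds \emph{w.h.p.}\ if it fails with probability at most $n^{-b}$, for a constant $b$ that can be chosen freely.

\subsection{Simulation Definition}

A graph problem specifies a set of legal outputs for each of its labeled input graphs. Like the simulation theorem of \cite{SW}, ours concerns problems whose output need not end up at particular nodes.

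\begin{definition}[{Output compatibility, \cite[Def.~10]{SW}}]\label{def:compatible}
Let $M\ge n$. A graph problem is \emph{output-compatible} if every legal $\MPC(M,S)$ output becomes a legal $\NCC(MS/n)$ output when the machines are assigned to nodes in any way, $\bigO(M/n)$ per node, and each node reports the outputs of its machines.
\end{definition}

Listing problems are of this kind. So are decision problems, where an instance is accepted if and only if some machine or node outputs ``yes''.

\begin{definition}[Simulation and dominance]
A $T$-round MPC algorithm for a problem $\Pi$ is \emph{simulated with additive overhead $R$} in $\NCC(C)$ if some $\NCC(C)$ algorithm solves $\Pi$ in $\bigO(T+R)$ rounds. For a Las Vegas simulation this bound must hold w.h.p.\ and in expectation. For a family $\mathcal P$ of problems, we write $\MPC(M,S)\le^{\mathrm{LV}}_{\mathcal P}\NCC(C)$ if every $\MPC(M,S)$ algorithm for a problem in $\mathcal P$ has a Las Vegas simulation with constant additive overhead.
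\end{definition}

\subsection{Overview and Contributions}

Table~\ref{tab:results} lists the previous and the new bounds. We outline the arguments here and give the proofs in Section~\ref{sec:main}.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{@{}lllll@{}}
\toprule
Source & Bound & Overhead & Requirements & Notes\\
\midrule
\cite[Thms.~8, 9]{SW} & lower & $\omega(1)$ & $a\in\omega(C\log n)$ & triangle listing, specific graphs\\
\cite[Thm.~18]{SW} & upper & $\bigO(1/\delta^4)$ & $a\le C/n^\delta$ & deterministic\\
\midrule
Thm.~\ref{thm:lower} & lower & $\Omega(a/C)$ & $a>32$ & decision, edge labels, any graph\\
Thm.~\ref{thm:main}(i) & upper & $\bigO(1+a/C)$ & $C\ge\sqrt n\log n$ & Las Vegas, tight\\
Thm.~\ref{thm:main}(i) & upper & $\bigO(a/C)$ & $a\ge C\log n$ & Las Vegas, tight\\
Thm.~\ref{thm:main}(i) & upper & $\bigO(\log n/\log\log n)$ & $a\le C$ & Las Vegas\\
Thm.~\ref{thm:main}(ii) & upper & $\bigO(\log n)$ & $a\le C$ & deterministic\\
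Thm.~\ref{thm:main}(ii) & upper & $\bigO(1/\delta^2)$ & $a\le C/n^\delta$ & deterministic\\
\bottomrule
\end{tabular}
\caption{Additive overhead of simulating $\MPC(M,S)$ in $\NCC(C)$, $C=MS/n$, at arboricity $a$. All upper bounds assume $M\ge n$, $C\ge n^\delta$ for a constant $\delta>0$, and an output-compatible problem.}
\label{tab:results}
\end{table}

\subparagraph*{Impossibility of MPC Simulation in NCC}
A graph of large arboricity $a$ contains two disjoint node sets that both induce average degree $\Omega(a)$. We write one bit vector on the edges inside each set and ask for the inner product of the two vectors modulo~2. In MPC this is an aggregation task. In NCC, the known communication bound for the inner product forces $\Omega(a)$ words per node across the boundary of either set. Each edge now accounts for a word instead of a bit, which gains the factor $\log n$ over \cite{SW}.

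\begin{theorem*}[cf.\ Lemma~\ref{lem:ipmpc} and Thm.~\ref{thm:lower}]
There is a decision problem on edge-labeled graphs that MPC solves in $\bigO(1)$ rounds with $S\ge n^\delta$ and linear total memory, but that requires $\Omega(a/C)$ rounds of randomized $\NCC(C)$ on every graph of arboricity $a>32$.
\end{theorem*}

\subparagraph*{MPC Simulation in NCC}
Once the edges are spread evenly over the nodes, emulating MPC is straightforward. To get there, \cite{SW} peels the graph: nodes with few remaining edges find out which edges these are, take responsibility for them, and leave. A phase shrinks the node set by a factor of roughly $C/a$ in the worst case. This is why a constant number of phases requires $C/a$ to be polynomial in $n$.

We move the peeling into local computation. The starting point is a result of Becker et al.\ \cite{Becker}: if every node sends $\bigO(a)$ power sums of its neighborhood to a referee, then the referee can carry out the entire peeling alone and reconstruct the graph. No NCC node can receive this much, so we split the referee's task into independent parts.

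Suppose that $a\le C$. We partition the nodes randomly into about $C/\log n$ classes. Each node prepares $\bigO(\log n)$ power sums for its neighbors in each class, which makes $\bigO(C)$ words however large its degree is. The edges between two classes can then be decoded from the power sums of that pair of classes alone, because w.h.p.\ each node has only $\bigO(\log n)$ remaining neighbors per class when its turn comes. These power sums occupy $\bigO(n\log^2 n/C)$ words, apart from lower-order terms. If $C\ge\sqrt n\log n$, a single node can collect them and run all peeling phases for that pair without further communication.

For smaller $C$, we first peel the power sums in a distributed manner until the parts are small enough. Longer power sums shorten this process, and they have to be sent only once.

\begin{theorem*}[cf.\ Thm.~\ref{thm:main}(i)]
Let $M\ge n$ and $C=MS/n\ge n^\delta$ for a constant $\delta>0$. Every $\MPC(M,S)$ algorithm for an output-compatible problem has a Las Vegas simulation in $\NCC(C)$ whose additive overhead at arboricity $a$ is $\bigO(1+a/C)$ if $C\ge\sqrt n\log n$ or $a\ge C\log n$, and $\bigO(\log n/\log\log n)$ if $a\le C$.
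\end{theorem*}

Power sums also improve the deterministic simulation. For this we keep the peeling procedure of \cite{SW} and replace its identification step.

\begin{theorem*}[cf.\ Thm.~\ref{thm:main}(ii)]
In the same setting, a deterministic simulation has additive overhead $\bigO(\log n)$ if $a\le C$, and $\bigO(1/\delta^2)$ if $a\le C/n^\delta$.
\end{theorem*}

\subsection{Further Related Work}

\subparagraph*{Orientations and Sketches in NCC}
Peeling in parallel phases goes back to Barenboim and Elkin \cite{BE}. Augustine et al.\ \cite{AGG} implement it in $\NCC(\log n)$ in $\bigO((a+\log n)\log n)$ rounds, using randomized linear sketches to cancel the neighbors that have already left. Nowicki \cite{Nowicki} applies sparse recovery to spanning trees in the same model. Latypov, Lenzen and Uitto \cite{LLU} compute a maximal matching of a nearly $d$-regular graph in about $\sqrt d$ rounds, up to polylogarithmic factors. Individual problems can thus avoid the linear dependence on the arboricity that Theorem~\ref{thm:lower} imposes on general simulations.

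\subparagraph*{Graph Reconstruction and Random Partitions}
Reconstruction from short messages \cite{Becker} has been extended to other graph classes in the congested clique \cite{MPRT}, where a node can hear from all others in one round. Bera, Chakrabarti and Ghosh \cite{BCG} show, for use in coloring, that a random node partition lowers the degeneracy. Assigning tuples of node classes to machines is standard in subgraph detection \cite{DLP}. Running many peeling phases locally on randomly induced subgraphs is known in MPC as round compression \cite{CLM,GLM}. These MPC algorithms, like the strongly sublinear orientation algorithm of \cite{GG}, start from evenly spread edges, which is the state we have to reach. Our contribution is to apply the partition to the sketches, so that a subgraph can be assembled at one node although its edges are never sent individually.

\section{MPC Simulations in NCC up to the Arboricity Threshold}\label{sec:main}

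We begin with the lower bound, which determines the overhead to aim for, and then give the simulations. Throughout, $\ell:=\lceil\log n\rceil$. Standard subroutines and a graph lemma are collected in Appendix~\ref{sec:appendix}.

\subsection{Impossibility of Simulating MPC in NCC}

In the problem $\IP$, every edge is labeled with a side in $\{1,2\}$, a key in $\{1,\dots,n^2\}$ and a value in $\F_2^{\ell}$. For a key $\kappa$, let $P_\kappa$ be the sum of the values of all edges with key $\kappa$ and side $1$, and let $Q_\kappa$ be the corresponding sum for side $2$. The answer is ``yes'' if and only if $\sum_\kappa\langle P_\kappa,Q_\kappa\rangle=1$ in $\F_2$. As a decision problem, $\IP$ is output-compatible.

\begin{lemma}\label{lem:ipmpc}
For every constant $\delta>0$ there is a constant $c_0$ such that $\MPC(M,S)$ solves $\IP$ deterministically in $\bigO(1/\delta)$ rounds whenever $S\ge n^\delta$ and $MS\ge c_0(n+m)$.
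\end{lemma}

\begin{proof}
We use the routines of Appendix~\ref{sec:routines}. A group aggregation by key delivers $(P_\kappa,Q_\kappa)$ to every edge record with key $\kappa$. The first record of each group computes $\langle P_\kappa,Q_\kappa\rangle$, and a second aggregation adds up these bits.
\end{proof}

For the lower bound we use the following result of Chor and Goldreich \cite{CG} (see also \cite{KN}). Suppose that two parties hold one vector of $\F_2^N$ each. Every public-coin protocol that computes the inner product with error at most $5/12$ on all inputs exchanges at least $N/2-\bigO(1)$ bits in the worst case.

\begin{theorem}\label{thm:lower}
Let $G$ be any $n$-node graph of arboricity $a>32$. Every $\NCC(C)$ algorithm that solves $\IP$ on all labelings of $G$ with error at most $1/3$ takes $\Omega(a/C)$ expected rounds on some labeling. This holds even if all nodes know $G$ and share their random bits.
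\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dense} there are disjoint nonempty sets $X,Y\subseteq V$ that each induce at least $q:=\lceil a(|X|+|Y|)/16\rceil$ edges. Fix edges $e_1,\dots,e_q$ inside $X$ and $f_1,\dots,f_q$ inside $Y$. Let Alice and Bob hold vectors of $N=q\ell$ bits, each cut into $q$ blocks of $\ell$ bits. Edge $e_\kappa$ gets side $1$, key $\kappa$, and Alice's $\kappa$-th block as its value. Edge $f_\kappa$ gets side $2$, key $\kappa$, and Bob's $\kappa$-th block. All other edges get a fixed label with value $0$. The answer to $\IP$ is then the inner product of the two vectors.

Alice knows the inputs of all nodes in $X$, and Bob knows those of all nodes in $V\setminus X$. They can therefore run the algorithm by exchanging the messages that enter or leave $X$. There are at most $2|X|C$ such words per round. Together with their senders and receivers, they take $\bigO(|X|C\ell)$ bits.

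Suppose that the expected number of rounds is at most $T$ on every labeling. The parties stop after $\lfloor 12T\rfloor$ rounds and tell each other whether one of their nodes has output ``yes''. By Markov's inequality they err with probability at most $1/3+1/12=5/12$. Hence
\[
\bigO(T|X|C\ell)+2\;\ge\; q\ell/2-\bigO(1)\;\ge\; a|X|\ell/32-\bigO(1),
\]
which gives $T\in\Omega(a/C)$.
\end{proof}

\subsection{MPC Simulation in NCC}

In this subsection, $C$ is an integer with $n^\delta\le C\le n$ for a constant $\delta>0$, and $G$ has $m\le nC$ edges and arboricity at most $a$, where $a\ge1$. Rounding $MS/n$ to an integer affects only constants. For $C>n$ every node can transmit its whole input, and \cite[Lemma~11]{SW} already gives constant overhead.

\begin{definition}[Edge balancing]
A list of records stored at the nodes is \emph{balanced} if every node holds $\bigO(C)$ of them. The \emph{edge balancing problem} asks for a balanced list with exactly one record per edge of $G$, consisting of its endpoints and its label. The holder of a record need not be an endpoint of the edge.
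\end{definition}

On a balanced list, sorting, group aggregation and prefix sums take $\bigO(1/\delta)$ rounds (Lemma~\ref{lem:routines}). We also need to convert between balanced and unbalanced lists. The next lemma uses the block schedule of \cite[Lemma~13]{SW}. Its cost is linear rather than quadratic in $t$, because one side of each transfer is balanced.

\begin{lemma}\label{lem:move}
Let $t\ge1$ be an integer known to all nodes. For a list of $\bigO(nC)$ records, each of the following tasks takes $\bigO(t+1/\delta)$ rounds deterministically.
\begin{enumerate}[(a)]
\item If each node holds $\bigO(tC)$ records, make the list balanced.
\item If the list is balanced, each record names a destination, and each node is named $\bigO(tC)$ times, deliver the records.
\item If the list is balanced and is divided by a key into groups of $\bigO(tC)$ records, move each group to a single node, such that each node receives $\bigO(tC)$ records.
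\end{enumerate}
\end{lemma}

\begin{proof}
In (a) and (b), every sender cuts its records into numbered \emph{source blocks} of at most $C$ records. We also give each record a \emph{target block} number such that at most $C$ records share both destination and target block. The records with a given pair of block numbers can then be sent in $\bigO(1)$ rounds, and we go through all pairs in turn.

For (a), number the records $0,1,2,\dots$ by a prefix sum over the local counts. Record $i$ gets destination $1+(i\bmod n)$ and target block $\lfloor i/(nC)\rfloor$. There are $\bigO(t)$ source block numbers and $\bigO(1)$ target block numbers.

For (b), compute the rank $\rho$ of each record among those with the same destination, and use target block $\lfloor\rho/C\rfloor$. There are $\bigO(1)$ source block numbers and $\bigO(t)$ target block numbers.

For (c), let the list have at most $\gamma nC$ records, where $\gamma$ is a constant. Sort it by key and number the records from $0$. A group whose smallest number is $i$ gets destination $1+\lfloor i/(\gamma C)\rfloor$. A node is then the destination of at most $\gamma C$ records plus one further group, so (b) applies.
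\end{proof}

\subparagraph*{Power Sums}
Fix a prime $p>n$ of polynomial size, large enough that the label of each edge $e$ can be encoded by a \emph{nonzero} element $y_e\in\F_p$. For a node $v$, a set $F$ of edges incident to $v$, and an integer $r\ge1$, define
\[
\sigma^v_r(F):=\Big(\sum_{\{v,u\}\in F}y_{\{v,u\}}\,u^{i}\Big)_{i=0,\dots,2r-1}\in\F_p^{2r}.
\]
This is a Reed--Solomon syndrome, and a finite-field version of the messages in \cite{Becker}. It is additive over disjoint edge sets, so known edges can be subtracted from it.

\begin{lemma}\label{lem:decode}
Given that $|F|\le r$, the set $F$ and its labels are determined by $v$ and $\sigma_r^v(F)$.
\end{lemma}

\begin{proof}
Represent a labeled set $F$ by the vector in $\F_p^V$ that has entry $y_{\{v,u\}}$ at $u$ if $\{v,u\}\in F$, and $0$ elsewhere. Suppose that two different candidates have the same power sums. Their difference $x$ has $s$ nonzero entries, where $1\le s\le 2r$, and $\sum_u x_u u^i=0$ for $i=0,\dots,s-1$. The elements $1,\dots,n$ are distinct in $\F_p$, so this is an invertible Vandermonde system in the $s$ nonzero entries, a contradiction.
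\end{proof}

The decoding takes polynomial time with the Berlekamp--Massey algorithm \cite{Massey}.

\subparagraph*{Randomized Edge Balancing}
The algorithm makes a sequence of \emph{attempts}. An attempt has an integer parameter $t\ge1$ with $tC<n$. We fix an integer constant $c\ge11$ and set
\[
\theta:=tC,\qquad k:=\lceil\theta/\ell\rceil,\qquad \tau:=c\ell .
\]
Since $n$ is large, we have $\tau\le \ell^2\le C$ and $c\theta\le k\tau\le2c\theta$. Let $g$ be a uniformly random polynomial of degree less than $\tau$ over $\F_p$. Reading its values as integers in $\{0,\dots,p-1\}$, put $h(u):=g(u)\bmod k$. The sets $V_j:=h^{-1}(j)$, $0\le j<k$, are the \emph{classes}.

The \emph{segment} $(v,j)$ consists of the edges from $v$ to $V_j$, and we ignore empty segments. The segment $(v,j)$ belongs to the \emph{cell} $\{h(v),j\}$, where $h(v)=j$ is allowed. The following property makes the cells independent of each other:
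\begin{equation}\label{eq:cell}
\begin{gathered}
\text{an edge $\{u,v\}$ lies in exactly two segments, $(u,h(v))$ and $(v,h(u))$,}\\
\text{and both belong to the cell $\{h(u),h(v)\}$.}
\end{gathered}
\end{equation}

During an attempt, edges become \emph{recovered}; initially none are. Let $F_{v,j}$ be the set of unrecovered edges of segment $(v,j)$. The segment is \emph{open} if $F_{v,j}\neq\emptyset$, and \emph{ready} if $1\le|F_{v,j}|\le\tau$. Let $r_{v,j}$ be the minimum of $\tau$ and the initial size of the segment. The \emph{sketch} of the segment is the pair
\[
\big(\,|F_{v,j}|,\ \sigma^v_{r_{v,j}}(F_{v,j})\,\big).
\]
We store it as $2r_{v,j}+1\le 3r_{v,j}$ records, each tagged with $(v,j)$ and its position in the sketch. The first entry shows whether the segment is ready. If it is, then $|F_{v,j}|\le r_{v,j}$, and we can \emph{decode} the segment, that is, obtain $F_{v,j}$ with its labels by Lemma~\ref{lem:decode}. Decoding is therefore always correct, and it yields fewer edges than the sketch has records.

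An attempt has three steps.
\begin{enumerate}
\item \emph{Sketching.} Node $1$ draws $g$ and broadcasts it. Each node computes the sketches of its segments, and the list of all sketch records is balanced.
\item \emph{Global peeling.} The following phase is repeated $t$ times. All ready segments are decoded, the resulting edges are declared recovered, and each of these edges is subtracted once from the sketches of both its segments.
\item \emph{Local peeling.} The sketches of segments that are no longer open are discarded. If some cell still has more than $12c^2\theta$ sketch records, the attempt fails. Otherwise the sketches of each cell are moved to a single node. While the cell has a ready segment, this node decodes one such segment, declares its edges recovered and subtracts them from both their segments. The attempt succeeds if no open segment remains in any cell, and fails otherwise.
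\end{enumerate}

\begin{lemma}\label{lem:cost}
For every choice of $g$, an attempt can be executed in $\bigO(t/\delta)$ rounds of $\NCC(C)$. All nodes learn whether it succeeded, and a successful attempt solves edge balancing.
\end{lemma}

\begin{proof}
\emph{Step 1.} The $\tau\le C$ coefficients of $g$ are broadcast by one group aggregation. A node $v$ creates at most $3\sum_j r_{v,j}\le 3\min\{\deg(v),k\tau\}$ records. This is $\bigO(tC)$ per node and at most $6m\le6nC$ in total, so Lemma~\ref{lem:move}(a) balances the list in $\bigO(t+1/\delta)$ rounds.

\emph{Step 2.} We show that a phase takes $\bigO(1/\delta)$ rounds, independently of $t$. A sketch has $\bigO(C)$ records, so Lemma~\ref{lem:move}(c) with parameter $1$ brings each sketch to a single node and keeps the list balanced. The holders decode the ready segments, and the decoded edges again form a balanced list. An edge may be decoded from both its segments, so we sort the list and keep one copy of each edge. We add these edges to the list of recovered edges and sort that list, which spreads its at most $m$ records evenly.

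For each newly recovered edge we create two \emph{update records}, one for each of its segments. We sort the update records together with the sketch records by segment, so that each node holds an interval of $\bigO(C)$ consecutive records. A segment that is neither the first nor the last in a node's interval has all its records at that node and is updated locally. Any other segment is first or last at every node that holds one of its records, and we update these segments by one group aggregation keyed by segment and position. For its first and last segment, a node contributes the sketch records it holds, together with the negated count and the negated first $2\tau$ power sums of the update records it holds. These are $\bigO(\tau)\subseteq\bigO(C)$ contributions per node. The group sums are the new sketch entries, and they are returned to the holders of the sketch records.

\emph{Step 3.} A constant number of aggregations suffices to discard the sketches of segments that are not open, count the records of each cell, and tell all nodes whether some count exceeds $12c^2\theta$. If none does, Lemma~\ref{lem:move}(c) moves the cells in $\bigO(t+1/\delta)$ rounds and gives each node $\bigO(tC)$ records. Both segments of an unrecovered edge are open, and by \eqref{eq:cell} their sketches are now at the same node. The local peeling therefore needs no communication. Each segment is decoded at most once, so a node recovers $\bigO(tC)$ edges, and no edge is recovered twice. Lemma~\ref{lem:move}(a) balances the list of all recovered edges. A final aggregation tells all nodes whether an open segment remains. If none does, every edge has been recovered exactly once.
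\end{proof}

To analyze an attempt, we compare it with a peeling of $G$ that does not depend on the random choices.

\begin{lemma}\label{lem:success}
Let $\beta:=\theta/(2a)$. If $\beta\ge2$ and $n\beta^{-t}\le\theta^2/\ell^2$, then the attempt succeeds with probability at least $1-2n^{2-c}$.
\end{lemma}

\begin{proof}
Let $A_0:=V$, and let $A_{i+1}$ be the set of nodes of degree greater than $\theta$ in $G[A_i]$. The graph $G[A_i]$ has at most $a|A_i|$ edges, so $|A_{i+1}|\le|A_i|/\beta$. Hence the sets eventually become empty, and $|A_t|\le\theta^2/\ell^2$. A node $v\in A_i\setminus A_{i+1}$ has \emph{level} $i$. Let $N^+(v)$ be the set of its neighbors in $A_i$, so that $|N^+(v)|\le\theta$. None of these sets depends on $g$.

The values of $h$ at any $\tau$ distinct nodes are independent. Since $k\le p$, each value equals a given $j$ with probability at most $\lceil p/k\rceil/p\le2/k$. For a fixed set $U$ of at most $\theta$ nodes, a union bound over the $\tau$-element subsets of $U$ gives
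\[
\Pr\big[\,|U\cap V_j|\ge\tau\,\big]\le\binom{\theta}{\tau}\Big(\frac2k\Big)^{\tau}\le\Big(\frac{2e\theta}{k\tau}\Big)^{\tau}\le\Big(\frac{2e}{c}\Big)^{\tau}\le2^{-\tau}\le n^{-c}.
\]
We apply this to all sets $N^+(v)$ and to the parts of a fixed partition of $A_t$ into $\lceil|A_t|/\theta\rceil$ sets of size at most $\theta$. There are at most $2n$ sets and at most $n$ classes. So with probability at least $1-2n^{2-c}$, all $v$ and $j$ satisfy
\begin{equation}\label{eq:good}
|N^+(v)\cap V_j|\le\tau\qquad\text{and}\qquad|A_t\cap V_j|\le\tau\big(\theta/\ell^2+1\big).
\end{equation}
We show that \eqref{eq:good} implies success.

First, after $i\le t$ global phases, all unrecovered edges have both endpoints in $A_i$. This is trivial for $i=0$. Suppose that it holds for some $i<t$, and let $v$ have level $i$. The unrecovered edges of a segment $(v,j)$ all lead to $N^+(v)\cap V_j$, so there are at most $\tau$ of them. Every open segment of $v$ is thus ready and is decoded in phase $i+1$. This proves the claim for $i+1$.

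At the start of Step~3, only nodes of $A_t$ therefore have open segments. The cell $\{j,j'\}$ has at most one open segment for each node of $A_t\cap(V_j\cup V_{j'})$, and each sketch has at most $3\tau$ records. By \eqref{eq:good}, the number of records of the cell is at most
\[
3\tau\cdot2\tau\big(\theta/\ell^2+1\big)=6c^2(\theta+\ell^2)\le12c^2\theta ,
\]
so the size test is passed.

Finally, suppose that the local peeling of some cell stops while the cell still has open segments. Among them, choose $(v,j)$ such that $v$ has the smallest level, say $i$. For every edge $\{v,u\}\in F_{v,j}$, the segment $(u,h(v))$ is open and lies in the same cell by \eqref{eq:cell}. So $u$ has level at least $i$, which means $u\in N^+(v)\cap V_j$. By \eqref{eq:good} the segment $(v,j)$ is ready, which contradicts the assumption that the peeling has stopped.
\end{proof}

It remains to choose $t$. The quantity
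\begin{equation}\label{eq:L}
L:=\log\Big(2+\frac{n\log^2n}{C^2}\Big)
\end{equation}
measures how much the cells must shrink before they fit at one node. It satisfies $1\le L\in\bigO(\log n)$, and $L<2$ if $C\ge\sqrt n\log n$.

\begin{lemma}\label{lem:random}
A Las Vegas algorithm that does not know $a$ solves edge balancing in $\NCC(C)$ in
\[
\bigO\Big(\frac1\delta\Big(1+\frac aC+\frac{L}{\log(2+LC/a)}\Big)\Big)
\]
rounds, w.h.p.\ and in expectation.
\end{lemma}

\begin{proof}
We make attempts with $t=1,2,4,\dots$ until one succeeds. If we reach a value with $tC\ge n$, we instead balance the complete adjacency lists by Lemma~\ref{lem:move}(a) and remove duplicates by sorting. By Lemma~\ref{lem:cost}, the result is always correct and no capacity is ever exceeded. All work up to and including parameter $t$ takes $\bigO(t/\delta)$ rounds.

Put $z:=LC/a$ and
\[
t^*:=\frac{4a}{C}+\frac{6L}{\log(2+z)} .
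\]
Consider an attempt with $t\ge t^*$. Using $\log(2+z)\le3\sqrt{2+z}$, we get
\[
\beta=\frac{tC}{2a}\ \ge\ 2+\frac{3z}{\log(2+z)}\ \ge\ 2+\frac{z}{\sqrt{2+z}}\ \ge\ \max\big\{2,\sqrt{2+z}\big\}.
\]
Since $L\ge1$, $\ell\le2\log n$ and $\theta\ge C$, it follows that
\[
t\log\beta\ \ge\ 3L\ \ge\ L+2\ \ge\ \log\big(n\ell^2/\theta^2\big).
\]
Both conditions of Lemma~\ref{lem:success} hold. With probability at least $1-2n^{2-c}$, the algorithm therefore ends with a parameter $t\le\max\{1,2t^*\}$, which gives the stated bound w.h.p. The algorithm never takes more than $\bigO(n/\delta)$ rounds, so the bound also holds in expectation.
\end{proof}

\subparagraph*{Deterministic Edge Balancing}
Without a random partition, we let each node decode its own power sums. The next lemma takes the place of the identification algorithm in \cite[Thm.~15]{SW}. That algorithm requires the number of remaining neighbors to be polynomially smaller than $C$, whereas ours handles $\Theta(C)$ remaining neighbors in constant time.

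\begin{lemma}\label{lem:identify}
Let $t\ge1$ be an integer and $A\subseteq V$. Suppose that each node knows whether it is in $A$, and that the edges with an endpoint outside $A$ are stored as a balanced list. In $\bigO(t/\delta)$ deterministic rounds, each $v\in A$ learns its degree in $G[A]$ and, if this degree is at most $tC$, its edges in $G[A]$.
\end{lemma}

\begin{proof}
Make two copies of each listed edge and assign one to each endpoint. A group aggregation tells every node how many copies are assigned to it. From this, each $v\in A$ computes its degree in $G[A]$.

Rank the copies assigned to each node and cut them into \emph{chunks} of $C$ copies, where the last chunk may be smaller. There are at most $n+2m/C\le3n$ chunks. Number them by sorting and a prefix sum, and deliver chunk $i$ to node $1+(i\bmod n)$ by Lemma~\ref{lem:move}(b). Every node receives at most three chunks.

Let $E_v$ be the set of edges incident to $v\in A$, and let $F_v\subseteq E_v$ contain those in $G[A]$. Then $\sigma^v_{tC}(F_v)$ equals $\sigma^v_{tC}(E_v)$ minus the sum of $\sigma^v_{tC}(B)$ over the chunks $B$ of $v$. We compute its $2tC$ entries in $2t$ batches of $C$ entries. A batch is one group aggregation keyed by node and position. Each node contributes at most $C$ records for its own edges and $C$ records for each chunk it holds, so a batch takes $\bigO(1/\delta)$ rounds. Afterwards $v$ knows $\sigma^v_{tC}(F_v)$, and it applies Lemma~\ref{lem:decode} if $|F_v|\le tC$.
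\end{proof}

\begin{lemma}\label{lem:det}
Given $a$, edge balancing can be solved deterministically in $\NCC(C)$ in
\[
\bigO\Big(\frac1\delta\Big(1+\frac aC\Big)\Big(1+\frac{\log(n/C)}{\log(2+C/a)}\Big)\Big)
\]
rounds.
\end{lemma}

\begin{proof}
Let $t:=4\lceil a/C\rceil$ and $\beta:=tC/(2a)$. Then $\beta\ge\max\{2,2C/a\}$, and hence $\beta^2\ge2\beta\ge2+C/a$. Start with $A=V$ and an empty list. In each phase, apply Lemma~\ref{lem:identify}. Every node of degree at most $tC$ in $G[A]$ creates records for its edges in $G[A]$ and leaves $A$. We balance these at most $2m$ records by Lemma~\ref{lem:move}(a), add them to the list, sort it and remove duplicates. This restores the hypothesis of Lemma~\ref{lem:identify}, and the phase takes $\bigO(t/\delta)$ rounds.

Since $G[A]$ has at most $a|A|$ edges, at most $|A|/\beta$ nodes remain after a phase. After $\lceil\log(n/C)/\log\beta\rceil$ phases we have $|A|\le C$, and one more phase empties $A$.
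\end{proof}

\subparagraph*{The Simulation}
With balanced edges, the emulation of the machines proceeds as in \cite[Lemma~11]{SW}. We obtain our main result.

\begin{theorem}\label{thm:main}
Let $M\ge n$ and $C=MS/n$, with $n^\delta\le C\le n$ for a constant $\delta>0$. Let $\mathcal A$ be an $\MPC(M,S)$ algorithm for an output-compatible graph problem. On graphs of arboricity at most $a$, where $a\ge 1$, the algorithm $\mathcal A$ has the following simulations in $\NCC(C)$.
\begin{enumerate}[(i)]
\item A Las Vegas simulation, which need not know $a$, with additive overhead
\[
\bigO\Big(\frac1\delta\Big(1+\frac aC+\frac{L}{\log(2+LC/a)}\Big)\Big),
\]
where $L$ is given by \eqref{eq:L}. For $C\ge\sqrt n\log n$ this is $\bigO(1+a/C)$.
\item A deterministic simulation, which is given $a$, with additive overhead
\[
\bigO\Big(\frac1\delta\Big(1+\frac aC\Big)\Big(1+\frac{\log(n/C)}{\log(2+C/a)}\Big)\Big).
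\]
\end{enumerate}
\end{theorem}

\begin{proof}
The input fits into the MPC memory, so $m\le MS=nC$. We solve edge balancing by Lemma~\ref{lem:random} or Lemma~\ref{lem:det}, respectively. A group aggregation, to which every node contributes its own label, attaches the labels of the endpoints to each edge record. Each node adds its node record. We sort the resulting list, number it from $0$, and assign record $i$ to machine $\lfloor i/S\rfloor$. This is a legal input for $\mathcal A$, and it does not depend on the random bits used so far.

Divide the machines into at most $2n$ bundles of at most $\lfloor M/n\rfloor$ machines, and let each node host at most two bundles. A node needs at most $2C$ input records, which Lemma~\ref{lem:move}(b) delivers in $\bigO(1/\delta)$ rounds. In one round of $\mathcal A$, a bundle sends at most $C$ words and receives at most $C$ words. We tag each word with its two machines. We then treat separately the four combinations of first or second bundle at the sender and at the receiver, so a round of $\mathcal A$ takes $\bigO(1)$ rounds. Each node hosts at most $2M/n$ machines, and the final output is legal by Definition~\ref{def:compatible}.
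\end{proof}

The remaining entries of Table~\ref{tab:results} follow by substitution, using $L\in\bigO(\log n)$. For $a\le C$, part (i) gives $\bigO(1+L/\log(2+L))\subseteq\bigO(\log n/\log\log n)$, and part (ii) gives $\bigO(\log n)$. For $a\ge C\log n$, part (i) gives $\bigO(a/C)$. Under the hypothesis $a\le C/n^\delta$ of \cite[Thm.~18]{SW}, part (ii) gives $\bigO(1/\delta^2)$ in place of $\bigO(1/\delta^4)$. Together with Theorem~\ref{thm:lower}, we obtain the following tight statements.

\begin{corollary}\label{cor:tight}
Let $M\ge n$, $S\ge n^\delta$ for a constant $\delta>0$, and $C=MS/n\in o(n)$. Let $\mathcal P_a$ be the family of output-compatible problems on graphs of arboricity at most $a=a(n)$.
\begin{enumerate}[(a)]
\item If $C\ge\sqrt n\log n$, then $\MPC(M,S)\le^{\mathrm{LV}}_{\mathcal P_a}\NCC(C)$ if and only if $MS\in\Omega(an)$.
\item Without a bound on the arboricity, the optimal worst-case additive overhead of Las Vegas simulations for output-compatible problems is $\Theta(\sqrt{n/C})$.
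\end{enumerate}
\end{corollary}

\begin{proof}
Note that $C\ge S\ge n^\delta$, and that $MS\in\Omega(an)$ means $a\in\bigO(C)$. The ``if'' part of (a) is Theorem~\ref{thm:main}(i). For the upper bound in (b), every graph that fits into memory has arboricity at most $\sqrt{2nC}$ by Lemma~\ref{lem:dense}. Moreover $L\le\log(2+n/C)\in\bigO(\sqrt{n/C})$, so Theorem~\ref{thm:main}(i) gives the claim.

For the lower bounds, fix a small constant $\gamma>0$. For an integer $b\le\gamma\sqrt{nC}$, let $G_b$ be the $n$-node graph that consists of a clique on $2b$ nodes with a path attached. It has arboricity $b$ and at most $2b^2+n$ edges. If $\gamma$ is small enough, Lemma~\ref{lem:ipmpc} applies, and $\MPC(M,S)$ solves $\IP$ on $G_b$ in $\bigO(1)$ rounds. By Theorem~\ref{thm:lower}, $\NCC(C)$ needs $\Omega(b/C)$ rounds if $b>32$. The choice $b=\lfloor\gamma\sqrt{nC}\rfloor$ proves (b). If $a/C$ is unbounded, then $b/C$ is unbounded for $b=\min\{a,\lfloor\gamma\sqrt{nC}\rfloor\}$, which proves the ``only if'' part of (a).
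\end{proof}

The lower bound holds for each graph separately. So when $S\ge n^\delta$ and $C\ge\sqrt n\log n$, the overhead $\bigO(1+a/C)$ is optimal on every graph of arboricity $a$ with $c_0(n+m)\le MS$, for a worst-case problem and labeling.

Two cases of the threshold question are not settled here. For $C\le n^{1/2-\varepsilon}$, a cell is initially too large for one node, and we do not know whether constant overhead is possible at $a\in\Theta(C)$. For deterministic simulations, the same question is open throughout the strongly sublinear range.

\begin{thebibliography}{99}
\small

\bibitem{AGG} J.~Augustine, M.~Ghaffari, R.~Gmyr, K.~Hinnenthal, C.~Scheideler, F.~Kuhn, and J.~Li. Distributed computation in node-capacitated networks. In \emph{SPAA}, 2019. arXiv:1805.07294.

\bibitem{BE} L.~Barenboim and M.~Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. In \emph{PODC}, 2008.

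\bibitem{BKS} P.~Beame, P.~Koutris, and D.~Suciu. Communication steps for parallel query processing. In \emph{PODS}, 2013.

\bibitem{Becker} F.~Becker, M.~Matamala, N.~Nisse, I.~Rapaport, K.~Suchan, and I.~Todinca. Adding a referee to an interconnection network: What can(not) be computed in one round. In \emph{IPDPS}, 2011. arXiv:1009.4447.

\bibitem{BCG} S.~K. Bera, A.~Chakrabarti, and P.~Ghosh. Graph coloring via degeneracy in streaming and other space-conscious models. In \emph{ICALP}, 2020. arXiv:1905.00566.

\bibitem{CG} B.~Chor and O.~Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM J. Comput.}, 17(2):230--261, 1988.

\bibitem{CLM} A.~Czumaj, J.~{\L}\k{a}cki, A.~M\k{a}dry, S.~Mitrovi\'c, K.~Onak, and P.~Sankowski. Round compression for parallel matching algorithms. In \emph{STOC}, 2018.

\bibitem{DLP} D.~Dolev, C.~Lenzen, and S.~Peled. ``Tri, tri again'': Finding triangles and small subgraphs in a distributed setting. In \emph{DISC}, 2012.

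\bibitem{GG} M.~Ghaffari and C.~Grunau. Density-dependent graph orientation and coloring in scalable MPC. arXiv:2603.10639.

\bibitem{GLM} M.~Ghaffari, S.~Lattanzi, and S.~Mitrovi\'c. Improved parallel algorithms for density-based network clustering. In \emph{ICML}, 2019.

\bibitem{Goodrich} M.~T. Goodrich. Communication-efficient parallel sorting. \emph{SIAM J. Comput.}, 29(2):416--432, 1999.

\bibitem{GSZ} M.~T. Goodrich, N.~Sitchinava, and Q.~Zhang. Sorting, searching, and simulation in the MapReduce framework. In \emph{ISAAC}, 2011.

\bibitem{KSV} H.~Karloff, S.~Suri, and S.~Vassilvitskii. A model of computation for MapReduce. In \emph{SODA}, 2010.

\bibitem{KN} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem{LLU} R.~Latypov, C.~Lenzen, and J.~Uitto. Sublinear maximal matching under node-congestion. arXiv:2612.29706, 2026.

\bibitem{Massey} J.~L. Massey. Shift-register synthesis and BCH decoding. \emph{IEEE Trans. Inf. Theory}, 15(1):122--127, 1969.

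\bibitem{MPRT} P.~Montealegre, S.~Perez-Salazar, I.~Rapaport, and I.~Todinca. Graph reconstruction in the congested clique. arXiv:1706.03107, 2017.

\bibitem{Nowicki} K.~Nowicki. Random sampling applied to the MST problem in the node congested clique model. arXiv:1807.08738, 2018.

\bibitem{SW} P.~Schneider and J.~Werthmann. Simulations between massively parallel computing and distributed computing. arXiv:2512.19326, 2025.

\end{thebibliography}

\appendix
\section{Subroutines and Further Preliminaries}\label{sec:appendix}

\subsection{Routines on Balanced Lists}\label{sec:routines}

We use three standard tasks on a list of records.
\begin{itemize}
\item \emph{Sorting} arranges the list by a key and divides it into consecutive intervals of equal length, up to rounding, one per machine.
\item In \emph{group aggregation}, each record has a key and a value. Its holder learns the combination of all values with that key, under an associative and commutative operation on records.
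\item In a \emph{group-based prefix sum}, the holder of a record learns the sum of the values of the preceding records with the same key. In particular, this ranks the records within each group.
\end{itemize}
With local memory at least $n^\delta$ and total memory linear in the length of the list, MPC performs each task on $\mathrm{poly}(n)$ records deterministically in $\bigO(1/\delta)$ rounds \cite{Goodrich,GSZ}; see also \cite[App.~A.1]{SW}. These routines carry over to NCC.

\begin{lemma}[{cf.\ \cite[Cor.~12]{SW}}]\label{lem:routines}
For $C\ge n^\delta$, sorting, group aggregation and group-based prefix sums on a balanced list take $\bigO(1/\delta)$ deterministic rounds in $\NCC(C)$.
\end{lemma}

\begin{proof}
Each node divides its records evenly among $\gamma$ consecutively numbered virtual machines. For a large enough constant $\gamma$, the MPC routines make each virtual machine send and receive at most $C$ words per round. We split each round into $\gamma^2$ parts, according to the positions of the sending and the receiving machine within their nodes. Each part takes $\bigO(1)$ rounds of $\NCC(C)$.
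\end{proof}

\subsection{Graph Properties}

\begin{lemma}\label{lem:dense}
Let $G$ have $m$ edges and arboricity $a\ge1$. Then $a\le\sqrt{2m}$. If $a>32$, there are disjoint nonempty node sets $X$ and $Y$ that each induce at least $a(|X|+|Y|)/16$ edges.
\end{lemma}

\begin{proof}
Suppose that every nonempty induced subgraph had a node of degree at most $a-1$. Removing such nodes one at a time would give an acyclic orientation with out-degree at most $a-1$, and hence a partition into $a-1$ forests. So some induced subgraph $H$ has minimum degree at least $a$. It has $\nu>a$ nodes and $\mu\ge a\nu/2$ edges, which shows $m\ge a^2/2$.

Put each node of $H$ into $X$ or $Y$ independently and uniformly at random, and let $Z$ be the number of edges inside $X$. Then $\mathbb E[Z]=\mu/4$. The indicator of one edge has variance $3/16$, the indicators of two adjacent edges have covariance $1/16$, and those of disjoint edges are independent. An edge is adjacent to at most $2(\nu-2)$ others, so
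\[
\mathrm{Var}[Z]\le\mu\cdot\frac{3+2(\nu-2)}{16}\le\frac{\mu\nu}{8}.
\]
By Chebyshev's inequality, $\Pr[Z<\mu/8]\le8\nu/\mu\le16/a<1/2$. The same holds for $Y$. Hence in some outcome both sets induce at least $\mu/8\ge a\nu/16$ edges, where $\nu=|X|+|Y|$.
\end{proof}

\end{document}
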